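# Quantitative Negotiation Games Beyond Weak Determinism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoffmann proved that termination games on sound negotiations can be solved in polynomial time if every atom has a deterministic party, and proposed the study of quantitative objectives. We extend both the class and the objectives. We require only that every non-final atom has an *anchor*, a party that is never ready for this atom and another one at the same time. On sound anchored negotiations, termination games can be solved in linear time, and games with nonnegative costs with a near-linear number of arithmetic operations. Games with arbitrary integer costs are polynomially equivalent to mean-payoff games on graphs. With chance atoms, almost-sure termination remains polynomial. For Hoffmann's class we prove a tree formula for termination probabilities, which makes their exact optimization polynomially equivalent to simple stochastic games. Finally, a single atom without an anchor makes the termination problem for sound negotiations EXPTIME-complete.

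## 1 Introduction

A negotiation, in the sense of Esparza and Desel [9], is a concurrent system built from meetings called *atoms*. The parties of an atom jointly select an outcome, which tells each of them the atoms it may attend next. A negotiation is *sound* if it has no useless atoms and can always be completed. Its state space can be exponentially larger than its description.

Hoffmann [16], following joint work with Esparza [10], distributes the atoms between two players and asks whether Player 1 can force termination. This is EXPTIME-complete, even for sound negotiations. His main result [16, Theorem 5.2 and Corollary 5.3] solves the game by an attractor computation when the negotiation is sound and every atom has a deterministic party. Quantitative objectives are left open.

We strengthen this theorem in two directions. First, we replace determinism, which restricts an agent everywhere, by a condition at a single atom. An *anchor* of an atom is a party that, whenever it is ready for this atom, is ready for nothing else. Elsewhere it may be nondeterministic. Second, we ask how cheaply, and with what probability, Player 1 can terminate.

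Consider a sound negotiation of size $s$ with $K$ atoms, in which every non-final atom has an anchor. We solve the termination game in time $O(s)$. For nonnegative costs we compute the optimal cost and optimal strategies with $O(s+K\log K)$ arithmetic operations, as for shortest paths in a graph. For costs of both signs, computing the value is equivalent to solving mean-payoff games. Soundness is a promise throughout, and equivalences are under polynomial-time Turing reductions.

If some outcomes are drawn at random, both players can optimize the probability of termination by fixing one outcome per atom, and probability 1 is decidable in polynomial time. The exact probability may need exponentially many bits. We show that this cannot happen in Hoffmann's class: there the value obeys the same bound on its denominator as in a game on a graph. Computing it is then equivalent to solving simple stochastic games.

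Two observations lead to these results. Anchors turn every play into a derivation of a context-free grammar, and soundness forces every rule of this grammar to have at most one recursive symbol. The game therefore splits into games on graphs of total size $O(s)$.

The hypothesis on anchors cannot be relaxed by allowing one exception. Termination is EXPTIME-complete for sound negotiations in which all atoms but one have a deterministic party. The same construction shows that the polynomial bound announced in [16] for the *concluding-outcome problem* needs an extra restriction. We supply one that suffices.

**Related work.** Quantitative analysis without opposing players is well developed for deterministic negotiations and free-choice workflow nets. Botezatu, Völzer and Thiele [4] study total durations, and Esparza, Hoffmann and Saha [11] compute expected rewards. Closest to our approach, Esparza, Muscholl and Walukiewicz [12] decompose sound deterministic negotiations and reduce a large family of static analyses to sequential ones. Our decomposition is different. It has linear size, handles two players, and does not need determinism. Hoffmann's thesis [17] treats games on workflow nets. We have not compared our results with it in detail, and in particular claim no priority for expected costs in the deterministic case.

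Our probabilistic equations are those of the 1-exit recursive games of Etessami, Wojtczak and Yannakakis [13, 15]. Solving such equations component by component, and the exponential growth of the numbers involved, are familiar from [14]. The value iteration and the switching strategy that we use for negative costs follow the treatment of graphs by Brihaye et al. [5]. Skomra [19] and Auger et al. [3] bound denominators in Markov chains by the classical tree formula. We extend that formula to negotiations, guided by Wilson's cycle popping [20].

Recent preprints report polynomial algorithms for mean-payoff games (see [22] and its references) and a quasipolynomial algorithm for turn-based stochastic games [21]. Our reductions transfer these bounds to the corresponding negotiation games. None of our proofs depends on them.

## 2 Negotiations: Syntax and Semantics

**Negotiations.** Let $A$ be a finite set of agents. An atom $n$ has a nonempty set $P_n\subseteq A$ of parties and a finite nonempty set $R_n$ of outcomes. A negotiation consists of a finite set $N$ of atoms, two distinct atoms $n_0,n_f$ whose parties are all the agents, and a transition function $\mathcal X$. For $a\in P_n$ and $r\in R_n$, the set $\mathcal X(n,a,r)$ consists of atoms with party $a$, and it is empty exactly when $n=n_f$. We say that $(n,r)$ *sends* $a$ to this set. We write
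$$N'=N\setminus\{n_f\},\qquad K=|N|,\qquad s=\sum_{(n,a,r)}\bigl(1+|\mathcal X(n,a,r)|\bigr).$$

**Semantics.** A marking $x$ assigns to each agent $a$ the set $x(a)$ of atoms for which it is ready. Initially $x_0(a)=\{n_0\}$, and the final marking has $x_f(a)=\emptyset$. An atom is *enabled* if all its parties are ready for it. An enabled atom $n$ can *occur* with any outcome $r$, which replaces $x(a)$ by $\mathcal X(n,a,r)$ for each $a\in P_n$. A *run* is a sequence of such occurrences. It *terminates* if it reaches $x_f$.

**Soundness.** A negotiation is sound if every atom is enabled at some reachable marking and $x_f$ can be reached from every reachable marking.

**Determinism and anchors.** An agent $a$ is *deterministic* if all sets $\mathcal X(n,a,r)$ with $n\ne n_f$ are singletons. A negotiation is of *type 2* if every atom has a deterministic party. This is the property used in [16] under the name "weakly deterministic type 2".

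**Definition 2.1.** A party $a$ of $n$ is an *anchor* of $n$ if every set $\mathcal X(m,a,r)$ containing $n$ equals $\{n\}$. A negotiation is *anchored* if every atom of $N'$ has an anchor.

All anchors can be found in time $O(s)$. A deterministic party is an anchor, so every negotiation of type 2 is anchored. The converse fails.

**Example 2.2.** Take agents $a_1,\dots,a_k$ with $k\ge2$. Whenever $a_i$ is consulted, it consults $a_{i+1}$ twice. Formally, for $1\le i\le k$ there are atoms $u_i,v_i$ with parties $a_i,a_{i+1}$ (only $a_k$ if $i=k$). Every atom has one outcome. Put $I_1=\{n_f\}$, and $I_i=\{u_{i-1},v_{i-1},n_f\}$ for $i>1$.

The atom $n_0$ sends $a_1$ to $\{u_1\}$ and every other $a_i$ to $I_i$. The atom $u_i$ sends $a_i$ to $\{v_i\}$, and $v_i$ sends $a_i$ to $I_i$. For $i<k$, both send $a_{i+1}$ to $\{u_{i+1}\}$.

Agent $a_i$ is an anchor of $u_i$ and $v_i$, but only $a_1$ is deterministic. After $n_0$, the agent $a_i$ of largest index that is not at $I_i$ can always proceed. If there is no such agent, $n_f$ is enabled. By induction on $i$, every maximal run contains $u_i$ and $v_i$ exactly $2^{i-1}$ times and terminates. So the negotiation is sound.

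## 3 Games on Negotiations

We use the rules of [16] and add chance. An *arena* is a negotiation in which each atom belongs to Player 1, to Player 2, or to chance. A chance atom $n$ has positive rational probabilities $p(n,r)$ summing to 1. In each step a third player, Scheduler, picks a nonempty set of enabled atoms with pairwise disjoint parties. Players 1 and 2 simultaneously choose the outcomes of their atoms in this set. The remaining outcomes are then drawn independently. A play stops when no atom is enabled, so in a sound arena every finite play terminates.

We list the atoms of each step in a fixed order and regard plays as runs. Strategies may depend on the whole history. A strategy is *positional* if it fixes one outcome for each atom of its player, regardless of the marking.

Let $\overline{\mathbb Z}=\mathbb Z\cup\{\pm\infty\}$, where every sum containing $+\infty$ equals $+\infty$. This addition is associative, commutative and monotone. Numbers are written in binary.

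**Definition 3.1.**

- In a *cost game* there is no chance, and each outcome of an atom of $N'$ has a cost $c(n,r)\in\overline{\mathbb Z}$. The cost of a terminating play is the sum of the costs of its outcomes. Every other play costs $+\infty$. Player 1 minimizes the cost. The *termination game* is the case $c=0$, and Player 1 wins it if she can guarantee cost 0.
- In a *probability game* some outcomes of atoms of $N'$ may be *forbidden*. A play is *successful* if it terminates without a forbidden outcome. Player 1 maximizes the probability of success.

A game has *value* $v$ if each of Players 1 and 2 can guarantee $v$ against the other one and Scheduler together. For $v=-\infty$ we require that Player 1 can guarantee every integer.

Thus the existence of a value includes the statement that Scheduler has no influence.

### 3.1 Games on graphs

The same games can be played with one token on a finite directed multigraph, where termination means reaching a distinguished sink, the *exit*. In the probability game we let every edge have a rational *survival probability*. With the remaining probability, using the edge loses the game for Player 1. These are the simple stochastic games of Condon. We use the following known facts.

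**(G1)** Consider a cost game with costs in $\mathbb N\cup\{+\infty\}$ on a graph with $v$ vertices and $e$ edges. Its values, and positional strategies optimal from every vertex, can be computed with $O(e+v\log v)$ arithmetic operations by an extension of Dijkstra's algorithm [18]. For costs in $\{0,+\infty\}$ the usual attractor algorithm takes linear time.

**(G2)** Consider a two-player graph with integer weights, no sinks, and a start vertex. Either Player 1 has a positional strategy under which all reachable cycles are negative, or Player 2 has one under which all reachable cycles are nonnegative [8]. Deciding which is the *mean-payoff problem*.

**(G3)** The value vector of a simple stochastic game is the least nonnegative solution of its optimality equations. Both players have positional strategies optimal from every vertex, and the threshold problem is in $\mathrm{NP}\cap\mathrm{coNP}$ [7, 15]. Computing values and optimal strategies is equivalent to the threshold problem [2]. It takes polynomial time, by linear programming, if one player owns no vertex. The vertices of value 1 can always be found in polynomial time [1].

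## 4 The Termination Problem

We begin with the limit on possible extensions of Hoffmann's class. As in [16], we simulate alternating Turing machines. The new feature is that a tape cell reveals its content only through the *order* in which two atoms occur.

**Theorem 4.1.** *Deciding whether Player 1 wins the termination game is EXPTIME-complete for sound arenas in which all atoms but one have a deterministic party. This holds even if no reachable marking enables two atoms.*

*Proof.* Membership is [16, Theorem 4.1]. For hardness, take an alternating machine together with the initial content of a bounded binary tape. We may assume that the head stays put when it would leave the tape, that the initial state $q_0$ is not accepting, and that every non-accepting state has a transition on each symbol. It is EXPTIME-hard to decide whether the existential player can force an accepting state [6].

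A *control pair* $i=(q,k)$ consists of a non-accepting state and a head position that can be reached from $(q_0,1)$ if the symbols read are chosen freely. These pairs can be computed in polynomial time.

The agents are $a_0,a_1,e,g$, and an agent $\mathit{cell}_k$ for each tape position. The table lists the atoms other than $n_0,n_f$. Here $i=(q,k)$ ranges over control pairs, $b,j\in\{0,1\}$, and braces around singletons are omitted. Atoms with one outcome have an arbitrary owner.

| Atom | Parties | Owner | Outcomes |
|---|---|---|---|
| $\mathit{ask}_i$ | $a_0,a_1,e$ | Player 1 | Outcome $b$ sends each $a_j$ to $\mathit{read}^j_{i,b}$ and $e$ to $\{\mathit{read}^0_{i,b},\mathit{read}^1_{i,b}\}$. |
| $\mathit{read}^j_{i,b}$ | $a_j,e,\mathit{cell}_k$ | | Sends $a_j$ to $\mathit{check}_{i,b}$, $e$ to $Y_{i,b}(j)$, and $\mathit{cell}_k$ to $S_k(1-j)$. |
| $\mathit{check}_{i,b}$ | $a_0,a_1$ | Player 2 | *Continue* sends both to $\mathit{move}_{i,b}$. *Challenge* sends both to $\mathit{halt}$. |
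| $\mathit{move}_{i,b}$ | $a_0,a_1,\mathit{cell}_k$ | Player 1 if $q$ is existential, else Player 2 | One outcome per transition from $q$ on $b$. If it writes $b'$ and leads to $(q',k')$, it sends $\mathit{cell}_k$ to $S_k(b')$. It sends $a_0,a_1$ to $\mathit{halt}$ if $q'$ is accepting, and to $\mathit{ask}_{(q',k')}$ otherwise. |
| $\mathit{halt}$ | $a_0,a_1,g$ | | Sends $a_0,a_1$ to $n_f$ and $g$ to $\{z,n_f\}$. |
| $z$ | $e,g$ | Player 2 | *Stay* sends both to $z$. *Leave* sends both to $n_f$. |

The set $S_k(j)$ consists of $n_f$ and all atoms $\mathit{read}^j_{i,b}$ and $\mathit{move}_{i,b}$ such that $i$ has position $k$. Cell $k$ *stores* $j$ when its agent is at $S_k(j)$. The set $Y_{i,b}(j)$ consists of $\mathit{read}^{1-j}_{i,b}$, all $\mathit{ask}$ atoms, and one more atom, which is $n_f$ if $j\ne b$ and $z$ if $j=b$.

The atom $n_0$ sends $a_0,a_1,e$ to $\mathit{ask}_{(q_0,1)}$, sends $g$ to $\mathit{halt}$, and makes the cells store the initial tape. The agents $a_0,a_1$ are deterministic, and every atom except $z$ involves one of them.

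Consider a round that starts at $\mathit{ask}_i$ while cell $k$ stores $\beta$. Player 1 announces a symbol $b$. Now only $\mathit{read}^{\beta}_{i,b}$ is enabled, and after it only $\mathit{read}^{1-\beta}_{i,b}$. After both, the cell stores $\beta$ again and $e$ is at $Y_{i,b}(1-\beta)$. This set contains exactly one of $n_f$ and $z$, namely $n_f$ if the announcement was true and $z$ if it was false. The round continues with $\mathit{check}_{i,b}$ and possibly $\mathit{move}_{i,b}$, and leads to a new round or to $\mathit{halt}$.

Before $\mathit{halt}$, agent $g$ blocks both $z$ and $n_f$. Immediately after it, the only enabled atom is $n_f$ if the last announcement was true, and $z$ otherwise. So no reachable marking enables two atoms.

Every run can be completed by choosing *challenge* and *leave* whenever possible. The atoms indexed by control pairs can all occur, since announcements are free. A challenged false announcement leads to $\mathit{halt}$ and $z$. Hence the arena is sound.

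If the machine accepts, Player 1 announces truthfully and follows an accepting strategy. Every play then reaches $\mathit{halt}$ and $n_f$. Otherwise Player 2 follows a strategy that avoids acceptance, challenges exactly when an announcement is false, and stays at $z$. Every play is then infinite. ∎

## 5 Termination and Cost in Sound Anchored Negotiations

In this section and the next, the arena is sound and anchored. We fix an anchor $\ell(n)$ for each $n\in N'$.

**Definition 5.1.** An atom $n\in N'$ is *active* at $x$ if $n\in x(\ell(n))$. We write $\mathrm{Act}(x)$ for the set of active atoms. The *children* of an outcome are
$$\mathrm{ch}(n,r)=\{m\in N' : \ell(m)\in P_n\text{ and }m\in\mathcal X(n,\ell(m),r)\}.$$
The *child graph* on $N'$ has an edge from $n$ to each child of each outcome of $n$. Its strongly connected components are the *layers*.

Clearly $\mathrm{Act}(x_0)=\{n_0\}$, and every enabled atom of $N'$ is active.

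**Lemma 5.2.** *Let $x$ be reachable. If $x$ enables $n_f$, then $\mathrm{Act}(x)=\emptyset$. If $(n,r)$ with $n\in N'$ leads from $x$ to $x'$, then $\mathrm{Act}(x')$ is the disjoint union of $\mathrm{Act}(x)\setminus\{n\}$ and $\mathrm{ch}(n,r)$.*

*Proof.* If $m$ is active, then $x(\ell(m))=\{m\}$, so $\ell(m)$ is a party of no other enabled atom. This gives the first claim. It also shows that $\mathrm{Act}(x)\setminus\{n\}$ consists of the active atoms whose anchors lie outside $P_n$. These anchors do not move. The atoms active at $x'$ with anchors in $P_n$ are by definition the children. ∎

We use two consequences. First, an atom that is activated as a child infinitely often also occurs infinitely often. Second, the occurrences of atoms of $N'$ in a run form a finitely branching forest. Its roots are initially active atoms, and the parent of any other occurrence is the occurrence that activated it. If this forest has bounded depth, the run is finite.

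**Lemma 5.3.** *Every outcome $(n,r)$ has at most one child in the layer of $n$.*

*Proof.* Suppose that $(n,r)$ has two children in the layer $C$ of $n$. Put $\alpha(n)=r$. For every other $m\in C$, let $\alpha(m)$ be an outcome with a child in $C$ whose distance to $n$ in the child graph is smaller than that of $m$.

Start at a reachable marking that enables $n$, and repeat the following while some atom of $C$ is active. By soundness there is a terminating continuation, and by Lemma 5.2 it contains an atom of $C$. Follow it up to the first such atom $m$, and let $m$ occur with outcome $\alpha(m)$.

The number of active atoms of $C$ never decreases, so we obtain an infinite run in which atoms of $C$ occur infinitely often. Among those that do, choose one closest to $n$. It must be $n$ itself, since otherwise a closer child would also occur infinitely often. But each occurrence of $n$ increases the number of active atoms of $C$, which is at most $K$. This is a contradiction. ∎

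Each layer $C$ therefore defines a game graph $G_C$. Its vertices are the atoms of $C$, with their owners, and an exit. An outcome $(n,r)$ is an edge from $n$ to its child in $C$, or to the exit if it has no such child. Its other children are its *side children*, and they lie in lower layers. All the graphs $G_C$, with the lists of side children, can be built in time $O(s)$.

We will meet monotone systems of equations in which the right-hand side for $n$ involves only children of $n$. The least solution of such a system can be found from the lowest layers upwards: substitute the values already known, and take the least solution on the current layer. Indeed, the result is a solution, and by induction on layers and the Knaster–Tarski theorem it lies below every solution. The same applies to greatest solutions.

For cost games we replace the attractor by the following iteration.

**Definition 5.4.** For $U\colon N'\to\overline{\mathbb Z}$ put
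$$(TU)(n)=\operatorname*{opt}_{r\in R_n}\Bigl(c(n,r)+\sum_{m\in\mathrm{ch}(n,r)}U(m)\Bigr),$$
where opt is min for Player 1 and max for Player 2. Let $V_0\equiv+\infty$, $V_{k+1}=TV_k$, and $V=\lim_k V_k$.

The sequence is nonincreasing, and each coordinate is eventually constant or tends to $-\infty$. Finite sums, minima and maxima commute with such limits, so $TV=V$. Every solution of $TU=U$ lies below all $V_k$. Hence $V$ is the greatest solution.

**Theorem 5.5.** *Every cost game on a sound anchored arena has value $V(n_0)$, and Player 2 has an optimal positional strategy. On each layer $C$, the function $V$ is the value vector of the cost game on $G_C$ in which the edge $(n,r)$ costs $c(n,r)$ plus the sum of $V$ over its side children.*

*Proof.* Let Player 2 always choose an outcome attaining the maximum in $(TV)(n)$. Along a play, consider
$$\Phi=(\text{cost so far})+\sum_{m\in\mathrm{Act}(x)}V(m).$$
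By Lemma 5.2, an occurrence of $(n,r)$ replaces the summand $V(n)$ by $c(n,r)+\sum_{m\in\mathrm{ch}(n,r)}V(m)$. So $\Phi$ never decreases. It starts at $V(n_0)$, and at termination it equals the cost. Since all other plays cost $+\infty$, Player 2 guarantees $V(n_0)$.

Now let $t\ge V(n_0)$ be an integer, and choose $k$ with $V_k(n_0)\le t$. Player 1 attaches a counter to each active atom. Initially $n_0$ has counter $k$, and the children of an occurrence with counter $j$ receive $j-1$. At an atom $n$ of hers with counter $j$, she chooses an outcome attaining the minimum in $(TV_{j-1})(n)$. This counter is known before the step in which $n$ is scheduled.

Modify $\Phi$ by counting $V_j(m)$ for an active atom $m$ with counter $j$. This quantity never increases, so it stays at most $t$. In particular no counter becomes 0, because $V_0\equiv+\infty$. The forest of the play thus has bounded depth. So the play is finite, terminates, and costs at most $t$.

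The same argument applies to a game on a graph, where the only child of an edge is its head, unless that is the exit. The value vector of $G_C$ is therefore the greatest solution of its own equations. These are the equations $TU=U$ on $C$ with the lower values substituted, which proves the last claim. ∎

**Corollary 5.6.** *For cost games on sound anchored arenas the following holds.*

(a) *If all costs are $0$ or $+\infty$, as in the termination game, the value and optimal positional strategies for both players can be computed in time $O(s)$.*

(b) *If all costs are nonnegative, they can be computed with $O(s+K\log K)$ arithmetic operations on numbers of polynomial length.*

(c) *For arbitrary costs, computing the value is polynomial-time equivalent to the mean-payoff problem.*

*Proof.* We solve the games $G_C$ from the lowest layers upwards. The lengths of the numbers are bounded in the proof of (c).

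(a) and (b). The operation counts follow from (G1), and Theorem 5.5 gives the strategy of Player 2. Let $\sigma$ be the union of the optimal positional strategies of Player 1 in the graphs $G_C$. Suppose that $V(n)$ is finite and $(n,r)$ is compatible with $\sigma$. Then $c(n,r)+\sum_{m\in\mathrm{ch}(n,r)}V(m)\le V(n)$, so the children have finite values and $\Phi$ does not increase. Such outcomes form no cycle in a graph $G_C$, since Player 2 could stay on it forever. Hence they form no cycle in the child graph. If $V(n_0)$ is finite, every play compatible with $\sigma$ is therefore finite and costs at most $V(n_0)$.

(c). We first remove infinite costs from $G_C$. Redirect each edge of cost $+\infty$, with cost 0, to a new vertex that has only a loop of cost 0. Split each edge of cost $-\infty$ into two edges of cost 0, joined at a new vertex of Player 1 with a loop of cost $-1$. The greatest solution on $C$ does not change. Vertices outside Player 1's attractor of the exit have value $+\infty$ and can be deleted. Let the remaining graph have $h$ vertices and costs in $[-B,B]$. The attractor strategy shows that all its values are at most $hB$.

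To test whether a vertex $v$ has value at most an integer $t$, add an edge of weight $-t-1$ from the exit to $v$, and apply (G2) with start vertex $v$.

- Suppose that Player 2 wins. Under his strategy all reachable cycles are nonnegative, and all simple paths from $v$ to the exit cost at least $t+1$. So every terminating play costs more than $t$.
- Suppose that Player 1 wins. Under her strategy all reachable cycles are negative, and all paths from $v$ to the exit cost at most $t$. If the play avoids the exit long enough, its cost falls below $t-hB$, and she switches to the attractor strategy. So she guarantees $t$.

If the second case holds for $t=-hB-1$, her strategy allows no simple path to the exit, and the same argument gives the value $-\infty$. Otherwise the value lies in $[-hB,hB]$, and binary search finds it. Since $h=O(s)$ and an edge has at most $K$ side children, each layer adds $O(\log s)$ bits to the largest finite number in use. The reduction is therefore polynomial.

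Conversely, take an instance of (G2) and delete its unreachable vertices. Insert into every edge a vertex at which Player 1 may move to a new exit at cost 0. The result is a sound arena with one agent. Its value is $-\infty$ exactly when Player 1 wins the instance. ∎

Part (a) contains the algorithmic result of [16]. Once the anchors are known, $s$ can be replaced by the number of triples $(n,a,r)$, which gives the running time stated there.

## 6 Termination with Chance

Consider a probability game. Put $\lambda(n,r)=0$ if $(n,r)$ is forbidden and $\lambda(n,r)=1$ otherwise. Let $Q\colon N'\to[0,1]$ be the least solution of
$$Q(n)=\operatorname*{opt}_{r\in R_n}\ \lambda(n,r)\prod_{m\in\mathrm{ch}(n,r)}Q(m).\tag{1}$$
Here opt is max for Player 1, min for Player 2, and the average with respect to $p$ at chance atoms.

Give the edge $(n,r)$ of $G_C$ the survival probability $\lambda(n,r)\prod_m Q(m)$, where $m$ ranges over its side children. By (G3), the restriction of $Q$ to $C$ is the value vector of this simple stochastic game. Let $\sigma$ and $\tau$ be the unions, over all layers, of positional strategies of Players 1 and 2 that are optimal from every vertex. They attain the maxima and minima in (1).

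**Theorem 6.1.** *Every probability game on a sound anchored arena has value $Q(n_0)$, and $\sigma,\tau$ are optimal. Whether the value is 1 can be decided in polynomial time.*

*Proof.* Let $M_t$ be the product of $\lambda$ over the first $t$ occurrences of a play, multiplied by the product of $Q$ over the atoms active after them. Keep it constant after termination. By Lemma 5.2 and (1), $M_t$ is a supermartingale whenever Player 2 uses $\tau$, and a submartingale whenever Player 1 uses $\sigma$. It is bounded, so in both cases it converges almost surely and in mean to a limit $M_\infty\ge0$.

We have $M_0=Q(n_0)$, and on terminating plays $M_\infty$ is the indicator of success. Hence $\tau$ bounds the probability of success by $Q(n_0)$. For $\sigma$ it remains to prove that $M_\infty=0$ on almost all infinite plays.

Take an infinite play, and let $I$ be the set of atoms that occur infinitely often. Almost surely, each chance atom of $I$ takes each of its outcomes infinitely often. Choose a layer $C$ that meets $I$ and is not reachable from another layer meeting $I$. From some point on, atoms of $C$ are activated only by atoms of $C$. By Lemma 5.3 the number of active atoms of $C$ then no longer increases. Each edge of $G_C$ to the exit decreases it, so these edges are used only finitely often.

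The edges of $G_C$ used infinitely often therefore lead from $I\cap C$ to $I\cap C$. At the vertices of this set they include the edges of $\sigma$, all chance edges, and at least one edge from each vertex of Player 2. So in $G_C$ Player 2 can prevent $\sigma$ from reaching the exit from $I\cap C$. Thus $Q=0$ on $I\cap C$, and $M_t=0$ for infinitely many $t$.

For the last claim, a strategy that wins in $G_C$ with probability 1 almost surely avoids all edges with survival probability below 1. Replacing these probabilities by 0 therefore preserves the vertices of value 1. To do so we only need to know which lower atoms satisfy $Q=1$. Now apply (G3) layer by layer. ∎

This does not yet give a polynomial reduction for the exact value. In Example 2.2, turn $u_k$ into a chance atom with two equally likely copies of its outcome, and forbid one of them. The value is $2^{-2^{k-1}}$. We show that negotiations of type 2 cannot behave in this way.

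### 6.1 A tree formula

In this subsection the arena is sound and of type 2, and all anchors $\ell(n)$ are chosen deterministic. Markings are reachable and different from $x_f$. The *position* of a deterministic agent is the unique atom for which it is ready.

**Definition 6.2.** An *allocation* $\alpha$ assigns to each $n\in N'$ an outcome or the symbol $\bot$. In the latter case $n$ has *failed*. The graph $\Gamma(\alpha)$ on $N$ has an edge $n\to m$ if $\alpha(n)$ is an outcome that sends some deterministic party of $n$ to $\{m\}$. Its sinks are $n_f$ and the failed atoms. Let $\mathrm{Reach}_\alpha(x)$ be the set of atoms reachable in $\Gamma(\alpha)$, in zero or more steps, from the positions at $x$.

The allocation is *proper* if every atom has a path to a sink. It is *good for $x$* if it is proper and $\mathrm{Reach}_\alpha(x)$ contains no failed atom.

An *$\alpha$-run* is a run in which each occurring atom $n\in N'$ takes the outcome $\alpha(n)$.

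**Lemma 6.3.** *If $\alpha$ is good for $x$, then every maximal $\alpha$-run from $x$ terminates. It consists of exactly one occurrence of each atom of $\mathrm{Reach}_\alpha(x)$.*

*Proof.* The positions stay in $\mathrm{Reach}_\alpha(x)$. Every enabled atom is a position, and so it has not failed. By soundness the run can stop only at $x_f$. If it were infinite, the atoms occurring infinitely often would form a nonempty set that is closed under edges and contains no sink. This contradicts properness, so the run terminates.

Every position taken during the run must therefore occur. Hence the set of occurring atoms contains the initial positions and is closed under edges, so it equals $\mathrm{Reach}_\alpha(x)$. If an atom occurred twice, the path of one of its deterministic parties would be periodic and would never reach $n_f$. ∎

Let $w(n,r)\ge0$ be weights with $\sum_r w(n,r)\le1$ for each $n\in N'$. Draw the values $\alpha(n)$ independently according to $w$, giving the remaining probability to $\bot$. Put
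$$Z=\Pr[\alpha\text{ is proper}],\qquad F(x)=\Pr[\alpha\text{ is good for }x].$$
If $x$ enables $n_f$, then $F(x)=Z$. With a single agent, the graphs of proper allocations are spanning forests, and $F/Z$ is the classical expression for an absorption probability.

**Lemma 6.4.** *Suppose that $x$ enables $n\in N'$, and let $x_r$ be the marking after $(n,r)$. Then $F(x)=\sum_r w(n,r)F(x_r)$.*

*Proof.* We prove the identity conditionally on the restriction $\beta$ of $\alpha$ to $N'\setminus\{n\}$. For $o\in R_n\cup\{\bot\}$, let $\beta_o$ be the extension of $\beta$ by $n\mapsto o$. The graph $\Gamma(\beta_o)$ arises from $\Gamma(\beta_\bot)$ by adding edges out of $n$.

If $\beta_\bot$ is not proper, then no $\beta_o$ is, and both sides vanish. They also vanish if, in $\Gamma(\beta_\bot)$, a failed atom other than $n$ can be reached from the position of a deterministic agent outside $P_n$. Assume that neither happens.

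For $r\in R_n$, let $S_r$ be the set of sinks of $\Gamma(\beta_\bot)$ reachable from the positions at $x_r$ of the deterministic parties of $n$. This set is nonempty. Call $r$

- *looping* if $S_r=\{n\}$,
- *leaving* if $n_f\in S_r\subseteq\{n,n_f\}$,
- *failing* otherwise, that is, if $S_r$ contains a failed atom other than $n$.

Let $L$ and $E$ be the total weights of the looping and the leaving outcomes. The allocation $\beta_o$ is proper exactly when $o$ is not a looping outcome. It is good for $x$ exactly when $o$ is a leaving outcome. So the conditional value of $F(x)$ is $E$. We now compute that of $F(x_r)$.

If $r$ is failing, it is 0.

If $r$ is looping, then $n$ is reachable from the positions at $x_r$. So $\beta_o$ is good for $x_r$ exactly when $o$ is leaving, and the value is $E$.

If $r$ is leaving, then $\beta_r$ is good for $x$, and hence for $x_r$. Take a maximal $\beta_r$-run from $x$ that starts with $(n,r)$. By Lemma 6.3 at $x$, the atom $n$ does not occur again. By Lemma 6.3 at $x_r$, it follows that $n\notin\mathrm{Reach}_{\beta_r}(x_r)$. This set is therefore unaffected by the choice of $o$. So $\beta_o$ is good for $x_r$ whenever it is proper, and the value is $1-L$.

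The right-hand side is thus $LE+E(1-L)=E$. ∎

For a chance atom $n$, let $d_n$ be the least common denominator of the numbers $p(n,r)$. Let $D$ be the product of all $d_n$.

**Theorem 6.5.** *The value of a probability game on a sound arena of type 2 is rational with denominator at most $D$. With deterministic anchors, every $Q(n)$ is rational with denominator at most $D^K$.*

*Proof.* We first eliminate the value zero. Let $N^+=\{n\in N':Q(n)>0\}$. For $n\in N^+$, put $w(n,r)=0$ if $(n,r)$ is forbidden or has a child outside $N^+$. Otherwise let $w(n,r)$ be the probability with which $\sigma$, $\tau$ or chance selects $r$. Then
$$Q(n)=\sum_r w(n,r)\prod_{m\in\mathrm{ch}(n,r)}Q(m)\qquad(n\in N^+).$$

We define an allocation $\alpha^*$ without failed atoms. Let $n$ lie in the layer $C$.

- If $n\in N^+$, then under $\sigma,\tau$ the exit of $G_C$ is reached from $n$ with positive probability. So there is a path to it along edges with $w>0$. Let $\alpha^*(n)$ be the first edge of a shortest such path.
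- If $n\notin N^+$, there is still a path from $n$ to the exit: take a terminating run containing $n$, and follow the descendants of $n$ within $C$. Let $\alpha^*(n)$ be the first edge of a shortest path. Give this outcome weight 1 and the other outcomes of $n$ weight 0.

The outcomes selected by $\alpha^*$ have positive weight. They form no cycle in the child graph. Indeed, a cycle would lie in one layer, and entirely inside or entirely outside $N^+$, and in either case the corresponding distance to the exit would decrease along it. Therefore every maximal $\alpha^*$-run from every marking terminates. Since each atom is enabled at some marking, following one of its deterministic parties shows that $\alpha^*$ is proper. Hence $Z>0$, and $\alpha^*$ is good for every marking.

Put $Q'=Q$ on $N^+$. Outside $N^+$, define recursively $Q'(n)=\prod_{m\in\mathrm{ch}(n,\alpha^*(n))}Q'(m)$. Then $Q'$ is positive and satisfies the displayed equation at all atoms of $N'$. We claim the tree formula
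$$\prod_{m\in\mathrm{Act}(x)}Q'(m)=\frac{F(x)}{Z}.\tag{2}$$

Let $\Delta(x)$ be the difference of the two sides. It vanishes if $x$ enables $n_f$. By Lemmas 5.2 and 6.4, $\Delta(x)=\sum_r w(n,r)\Delta(x_r)$ whenever $x$ enables $n\in N'$. There are finitely many markings, so $|\Delta|$ has a maximum. If it is attained at $x$, it is also attained at every $x_r$ with $w(n,r)>0$. Following an $\alpha^*$-run until $n_f$ is enabled shows that the maximum is 0. This proves (2).

The probability of each allocation is a multiple of $1/D$. So $DZ$ and all $DF(x)$ are integers, and they lie between 1 and $D$. The value $Q(n_0)$ is either 0 or $F(x_0)/Z$, which proves the first claim.

For each $m\in N'$ choose a marking $y_m$ that enables $m$, and let $y'_m$ be the marking after $(m,\alpha^*(m))$. By (2) and Lemma 5.2,
$$Q'(m)=\frac{F(y_m)}{F(y'_m)}\prod_{m'\in\mathrm{ch}(m,\alpha^*(m))}Q'(m').$$
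Unfold this identity, starting at $n\in N^+$. We obtain one fraction, with denominator at most $D$, for each occurrence in the tree rooted at $n$ in a maximal $\alpha^*$-run from $y_n$. By Lemma 6.3 there are at most $K$ such occurrences. ∎

The bound $D$ is attained by a sequence of chance atoms in which $n$ avoids a forbidden outcome with probability $1/d_n$.

**Corollary 6.6.** *For probability games on sound arenas of type 2 the following holds.*

(a) *Computing the exact value and optimal positional strategies is polynomial-time equivalent to solving simple stochastic games.*

(b) *Comparing the value with a given rational number is in $\mathrm{NP}\cap\mathrm{coNP}$.*

(c) *If one of the two players owns no atom, the value and optimal strategies can be computed in polynomial time.*

*Proof.* By Theorem 6.5, all survival probabilities in the games $G_C$ have denominators at most $D^{K^2}$. So these games have polynomial size, and we can solve them from the lowest layers upwards. With (G3) and $\mathrm P^{\mathrm{NP}\cap\mathrm{coNP}}=\mathrm{NP}\cap\mathrm{coNP}$, this gives all the upper bounds.

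Conversely, take a simple stochastic game with a winning and a losing sink. Merge the vertices that have no path to a sink into the losing sink, and delete unreachable vertices. Let both sinks lead to $n_f$, the losing one by a forbidden outcome. This is a sound arena with one agent and the same value. ∎

### 6.2 Expected costs

Lemma 5.2 also transfers the results of [13] to all sound anchored arenas. Allow chance atoms, let the costs be positive integers, and let Player 1 minimize the expected cost. Extend the operator $T$ of Definition 5.4 to $[0,\infty]^{N'}$, averaging at chance atoms. Its least fixed point is $U=\sup_k U_k$, where $U_0\equiv0$ and $U_{k+1}=TU_k$.

**Theorem 6.7.** *On a sound anchored arena with positive integer costs, the expected-cost game has value $U(n_0)$, and both players have optimal positional strategies. The threshold problem is in $\mathrm{NP}\cap\mathrm{coNP}$, and it is polynomial if one player owns no atom.*

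*Proof.* Suppose that $U(n_0)$ is finite and Player 1 attains the minima in $TU$. Then the quantity $\Phi$ of Theorem 5.5, formed with $U$, is a nonnegative supermartingale. Infinite plays accumulate infinite cost, so the expected cost is at most $U(n_0)$.

Let $\tau_k$ be a positional strategy attaining the maxima in $TU_k$. Since $U_k\le TU_k$, the quantity $\Phi$ formed with $U_k$ is a submartingale under $\tau_k$. If the expected cost is finite, the play terminates almost surely, and the bounded sum over the active atoms tends to 0. So the expected cost is at least $U_k(n_0)$. Some positional strategy equals $\tau_k$ for infinitely many $k$, and it guarantees $U(n_0)$.

Finally, $U=TU$ is the system of optimality equations of the grammar game with rules $n\to\mathrm{ch}(n,r)$ and rewards $c(n,r)$. This is a 1-exit recursive stochastic game with positive rewards. Its threshold problem is in $\mathrm{NP}\cap\mathrm{coNP}$, and its one-player versions are polynomial [13]. ∎

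## 7 The Concluding-Outcome Problem

In the second game of [16] there is no chance, and each agent $a$ has a set $G_a$ of outcomes $(n,r)$ with $n_f\in\mathcal X(n,a,r)$. Player 1 wins if the play terminates and, for every $a$, the last outcome before $n_f$ in which $a$ took part lies in $G_a$. Call $a$ *constrained* if $G_a$ omits some outcome with $n_f\in\mathcal X(n,a,r)$.

**Theorem 7.1.**

(a) *The concluding-outcome game can be solved in time $O(s)$ on sound anchored arenas in which every constrained agent is an anchor of $n_f$. This includes the case in which all constrained agents are deterministic.*

(b) *Without this restriction, deciding whether Player 1 wins is EXPTIME-complete, even for sound arenas of type 2 with one constrained agent.*

*Proof.* (a) If an outcome makes a constrained agent $a$ ready for $n_f$, it sends $a$ to $\{n_f\}$, and so it is the last outcome of $a$ before $n_f$. Give such an outcome cost $+\infty$ if it is not in $G_a$. Give all remaining outcomes cost 0, and apply Corollary 5.6(a).

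(b) For membership, extend each marking by one bit per agent, recording whether its latest outcome before $n_f$ is in $G_a$. The resulting reachability game has exponential size and is solved as in [16, Theorem 4.1].

For hardness, take the arena of Theorem 4.1. Delete $z$ and $g$, and replace $z$ by $n_f$ in the sets $Y_{i,b}(j)$. The rounds proceed as before, and $\mathit{halt}$ is always followed by $n_f$. So the arena is sound and of type 2.

Constrain only $e$, and let $G_e$ consist of the outcomes of the atoms $\mathit{read}^{1-b}_{i,b}$. The last atom of $e$ before $n_f$ is the second $\mathit{read}$ atom of the last round. Its outcome is in $G_e$ exactly when the last announcement was true. The strategies in the proof of Theorem 4.1 now show that Player 1 wins exactly when the machine accepts. ∎

Section 5 of [16] announces a polynomial algorithm for this problem on sound arenas of type 2. With type 2 understood as in Section 2, part (b) shows that a restriction on the constrained agents is necessary. The termination theorem of [16] is not affected.

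## 8 Conclusions

On sound anchored negotiations, cost games and probability games decompose into games on graphs of linear total size. This extends Hoffmann's theorem to a larger class and to quantitative objectives, with almost no loss in running time for nonnegative costs. One atom without an anchor restores EXPTIME-hardness. Deterministic parties still matter for arithmetic, since they keep exact termination probabilities polynomially long.

All our objectives require termination and are zero-sum. We leave open objectives under which Player 1 can win infinite plays, and the questions about stable coalitions raised in [16].

## References

1. L. de Alfaro, T. A. Henzinger, O. Kupferman. Concurrent reachability games. *Theor. Comput. Sci.* 386, 2007.
2. D. Andersson, P. B. Miltersen. The complexity of solving stochastic games on graphs. ISAAC 2009.
3. D. Auger, X. Badin de Montjoye, Y. Strozecki. A generic strategy iteration method for simple stochastic games. arXiv:2102.04922.
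4. M. Botezatu, H. Völzer, L. Thiele. The complexity of deadline analysis for workflow graphs with a single resource. IBM Research Report RZ 3884, revised 2015.
5. T. Brihaye, G. Geeraerts, A. Haddad, B. Monmege. Pseudopolynomial iterative algorithm to solve total-payoff games and min-cost reachability games. *Acta Informatica* 54, 2017.
6. A. K. Chandra, D. Kozen, L. J. Stockmeyer. Alternation. *J. ACM* 28, 1981.
7. A. Condon. The complexity of stochastic games. *Inf. Comput.* 96, 1992.
8. A. Ehrenfeucht, J. Mycielski. Positional strategies for mean payoff games. *Int. J. Game Theory* 8, 1979.
9. J. Esparza, J. Desel. On negotiation as concurrency primitive. CONCUR 2013.
10. J. Esparza, P. Hoffmann. Negotiation games. arXiv:1405.6820.
11. J. Esparza, P. Hoffmann, R. Saha. Polynomial analysis algorithms for free choice probabilistic workflow nets. arXiv:1606.00175.
12. J. Esparza, A. Muscholl, I. Walukiewicz. Static analysis of deterministic negotiations. LICS 2017. arXiv:1704.04190.
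13. K. Etessami, D. Wojtczak, M. Yannakakis. Recursive stochastic games with positive rewards. ICALP 2008.
14. K. Etessami, M. Yannakakis. Recursive Markov chains, stochastic grammars, and monotone systems of nonlinear equations. *J. ACM* 56, 2009.
15. K. Etessami, M. Yannakakis. Recursive Markov decision processes and recursive stochastic games. *J. ACM* 62, 2015.
16. P. Hoffmann. Negotiation games. GandALF 2015. arXiv:1509.07199.
17. P. Hoffmann. *Workflow Nets: Reduction Rules and Games.* Dissertation, Technische Universität München, 2017.
18. L. Khachiyan, E. Boros, K. Borys, K. Elbassioni, V. Gurvich, G. Rudolf, J. Zhao. On short paths interdiction problems: total and node-wise limited interdiction. *Theory Comput. Syst.* 43, 2008.
19. M. Skomra. Optimal bounds for bit-sizes of stationary distributions in finite Markov chains. arXiv:2109.04976.
20. D. B. Wilson. Generating random spanning trees more quickly than the cover time. STOC 1996.
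21. OpenAI. Turn-based stochastic mean-payoff games in deterministic quasipolynomial time. Preprint, github.com/openai/math, 2026.
22. Explicit strongly polynomial bounds for mean-payoff and parity games. Preprint, arXiv:2612.09645, 2026.
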